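\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent{\bf Proof}. }
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\di}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Stable Openness and Higher-Order Lyusternik--Graves Theorems\\ in Variational Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
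\maketitle

\begin{abstract}
Metric regularity survives small smooth perturbations, depends only on first-order data, and is characterized by the coderivative. We develop an exact counterpart of this theory for mappings that need not be metrically regular. For any closed-graph mapping between Euclidean spaces, openness that survives all small quadratic perturbations is shown to imply H\"older metric regularity of order $1/2$, uniformly under all $C^2$-small perturbations. The radius of this property is computed by a second-order least singular value function. For every integer $p\ge2$, the growth of the same function characterizes the open mappings that stay open when terms of order higher than $p$ are added, and all these sums are H\"older regular of order $1/p$. This is a higher-order Lyusternik--Graves theorem together with its converse. For polyhedral and cone reducible systems, we obtain necessary and sufficient pointbased criteria in terms of Morse indices. For semialgebraic variational systems, stable openness is equivalent to metric regularity, and a uniform version of metric 2-regularity is necessary for second-order data to guarantee openness.
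\end{abstract}

\section{Introduction}

Three facts account for much of the use of \emph{metric regularity} in variational analysis and optimization. By the Lyusternik--Graves theorem, it persists under small smooth perturbations, so that for a sum $F+C$ with smooth $F$ it depends only on the linearization of $F$. By the Mordukhovich criterion \cite{Mo93}, it is characterized by the coderivative. By the radius theorem \cite{DLR}, its modulus determines the size of the smallest perturbation that destroys it. We refer to \cite{Ioffe,RW} for this theory.

Degenerate problems are not metrically regular, and several second-order notions have been designed for them. They include \emph{2-regularity} \cite{Av,Tr} and Gfrerer's \emph{pseudo-regularity} \cite{Gf}. Jelitte and Mordukhovich \cite{JM} unified these notions through the \emph{least singular value} (LSV) function of the coderivative. Their \emph{metric 2-regularity} requires this function to grow linearly along a direction. Conditions of this kind yield covering in a direction or at a fixed base point; see \cite{IJ,Rou} for recent results. They leave open the basic question of the subject: \emph{when exactly do second-order data guarantee stable solvability around a degenerate point?}

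The natural quantitative form of such solvability is \emph{H\"older metric regularity}. This property has been studied by primal methods \cite{BZ,FQ}, and for semialgebraic mappings it is closely tied to openness \cite{LP}. However, smooth perturbations can destroy it. The H\"older version of the Lyusternik--Graves theorem in \cite{Cu}, which responds to a question of Dontchev, treats regularity of order $\alpha$ and perturbations satisfying $\|G(u)-G(u')\|^\alpha\le\mu\|u-u'\|$. In Euclidean spaces with $\alpha<1$, these perturbations are constant. The results closest to ours concern smooth mappings. They give \emph{sufficient} conditions for openness and square-root estimates, notably in terms of Morse indices; see \cite[Chapter~20]{AS} and \cite{AL,Ar,AK}.

In this paper we answer the question for arbitrary closed-graph mappings by means of a \emph{second-order LSV function}. We find that openness which is stable under small quadratic perturbations always comes with the exponent $1/2$. Thus no stable regularity of a lower order exists, however smooth the perturbations are required to be. We also characterize the stability of openness under perturbations that vanish to order $p$ at the reference point. Constraint systems and variational systems behave differently here. In the former, negative curvature can compensate for the failure of both metric regularity and metric 2-regularity, and we determine exactly how much is needed. In the latter, under a semialgebraicity assumption, no compensation is possible.

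The material is arranged as follows. Section~\ref{s2} introduces the second-order LSV function. Section~\ref{s3} characterizes stable openness and computes its radius. Section~\ref{s4} contains the higher-order Lyusternik--Graves theorem and its converse. Section~\ref{s5} develops tools for evaluating the new function. They are applied to constraint systems in Section~\ref{s6} and to variational systems in Section~\ref{s7}. Section~\ref{s8} lists some remaining questions.

\section{Basic Definitions and Preliminaries}\label{s2}

All spaces are Euclidean, and $\B_r(x)$ is the closed ball of radius $r$ about $x$. For a smooth mapping $G$, we write $G'$ and $G''$ for its derivatives and put $\|G''(u)\|:=\max_{\|h\|=1}\|G''(u)[h,h]\|$. Throughout, $S:\R^n\rightrightarrows\R^m$ has closed graph and $(\bar u,\bar y)\in\gph S$. Lower limits are taken along $\gph S$, the reference point included.

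\begin{definition}
The mapping $S$ is \emph{open at} $(u,y)\in\gph S$ if $y$ is interior to $S(\B_r(u))$ for all $r>0$. It is \emph{open around} $(\bar u,\bar y)$ if it is open at all nearby points of its graph. It is \emph{H\"older regular of order $1/p$} around $(\bar u,\bar y)$ if there are $\gamma,\eps>0$ such that
\[
\B_{\gamma r^p}(y)\subset S(\B_r(u))\quad\text{for all }(u,y)\in\gph S\cap\B_\eps(\bar u,\bar y),\ 0<r\le\eps.
\]
\end{definition}

The last property is the covering form of the estimate $\di[u,S^{-1}(y)]\le c\,\di[y,S(u)]^{1/p}$ for $(u,y)$ near $(\bar u,\bar y)$; see \cite{BZ}. For $p=1$ it is metric regularity.

A vector $\omega$ is a \emph{proximal normal} to a closed set $D$ at $x\in D$ if, for some $i\in\mathbb N$, we have $\la\omega,x'-x\ra\le i\|x'-x\|^2$ for all $x'\in D$. It is equivalent to require this only for $x'$ near $x$. The limiting normal cone $N_D(x)$ consists of the limits of proximal normals at points converging to $x$; see \cite[Chapter~6]{RW}. The LSV function of the coderivative, as used in \cite{JM}, is
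\[
\Reg(u,y;S):=\inf\big\{\|a\|\;\big|\;(a,-z)\in N_{\gph S}(u,y),\ \|z\|=1\big\}.
\]
It is lower semicontinuous on $\gph S$, and it is positive exactly at the points around which $S$ is metrically regular \cite{Mo93}. Here is its second-order counterpart.

\begin{definition}
Let $z\in\R^m$ be a unit vector, $L\in\R^{m\times n}$, and $\kappa\ge0$. The triple $(z,L,\kappa)$ is a \emph{barrier} of $S$ at $(u,y)\in\gph S$ if there is $\rho\ge0$ such that
\begin{equation}\label{bar}
\psi:=\la z,e\ra+\frac\kappa2\|h\|^2+\frac\rho2\|e\|^2\ge0,\quad\text{where }h:=u'-u,\ \ e:=y'-y+Lh,
\end{equation}
for all $(u',y')\in\gph S$ near $(u,y)$. The \emph{second-order LSV function} at scale $t\ge0$ is
\[
\Reg^2_t(u,y;S):=\inf\big\{\kappa\;\big|\;(z,L,\kappa)\text{ is a barrier at }(u,y),\ \|L\|\le t\kappa\big\},\qquad\inf\varnothing:=\infty.
\]
\end{definition}

Barriers resemble the second-order jets of viscosity theory \cite{CIL}. Note that the size of $\rho$ is disregarded, and that a barrier remains one if $\kappa$ is increased.

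\begin{lemma}\label{l1}
Let $(u,y)\in\gph S$ and $t>0$. Then we have:
\begin{enumerate}
\item[\bf(a)] $\Reg(u,y;S)\le t\Reg^2_t(u,y;S)$. If $(a,-z)$ is a proximal normal to $\gph S$ at $(u,y)$ with $\|z\|=1$, then $(z,-za^\top,\kappa)$ is a barrier for all large $\kappa$.
\item[\bf(b)] For every $G\in C^2(\R^n,\R^m)$,
\[
\Reg^2_t(u,y;S)\le\Reg^2_t(u,y+G(u);S+G)+\max\{\|G'(u)\|/t,\|G''(u)\|\}.
\]
\item[\bf(c)] Suppose that $(u,y)$ locally minimizes $\|y'-b\|+q(u')$ on $\gph S$, where $b\ne y$ and $q\in C^2$. Then $\Reg^2_t(u,y;S)\le\max\{\|q'(u)\|/t,\|q''(u)\|\}$. If $q=0$, then also $\Reg^2_0(u,y;S)=0$.
\item[\bf(d)] Let $(z,L,\kappa)$ be a barrier at $(u,y)$, let $\kappa'>\kappa$, and let $G(u+h)=Lh+\frac{\kappa'}2\|h\|^2z$ for small $h$. Then $S+G$ is not open at $(u,y)$.
\end{enumerate}
\end{lemma}
\pf (a) By \eqref{bar}, every barrier yields the proximal normal $(-L^\top z,-z)$, which gives the inequality. Given a proximal normal $(a,-z)$, put $L:=-za^\top$. Then
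\[
\la z,e\ra\ge-i\big(\|h\|^2+\|y'-y\|^2\big)\ge-i(1+2\|a\|^2)\|h\|^2-2i\|e\|^2.
\]

(b) Let $(z,L,\kappa)$ be a barrier of $S+G$ at $(u,y+G(u))$. For $(u',y')\in\gph S$, put $e:=y'-y+(L+G'(u))h$ and $g:=G(u')-G(u)-G'(u)h$. Then \eqref{bar} holds with $e+g$ in place of $e$. We have
\[
\la z,g\ra\le\tfrac12\|G''(u)\|\|h\|^2+o(\|h\|^2),\qquad\|e+g\|^2\le2\|e\|^2+O(\|h\|^4).
\]
Hence $(z,L+G'(u),\kappa')$ is a barrier of $S$ whenever $\kappa'>\kappa+\|G''(u)\|$.

(c) Put $d:=\|y-b\|$, $z:=(y-b)/d$, and $L:=zq'(u)$. Then $y'-b=\theta z+e$ with $\theta:=d-q'(u)h$, and $\theta\ge d/2$ for small $h$. Concavity of the square root gives $\|\theta z+e\|\le\theta+\la z,e\ra+\|e\|^2/(2\theta)$. Therefore
\[
0\le\|y'-b\|-d+q(u')-q(u)\le\la z,e\ra+\|e\|^2/d+\big(q(u')-q(u)-q'(u)h\big).
\]
Thus $(z,L,\kappa)$ is a barrier for every $\kappa>\|q''(u)\|$.

(d) Suppose that $y-sz\in(S+G)(u')$ with $s>0$. Then $y':=y-sz-G(u')\in S(u')$, and $e=-\theta z$ with $\theta:=s+\kappa'\|h\|^2/2>0$. If $s$ and $h$ are small, \eqref{bar} yields $0\le-\theta(1-\kappa/\kappa'-\rho\theta/2)<0$, a contradiction.\qed

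\section{Stable Openness via the Second-Order LSV Function}\label{s3}

For $G\in C^2(\R^n,\R^m)$, let $\|G\|_\eps$ be the maximum of $\max\{\|G'(u)\|,\|G''(u)\|\}$ over $u\in\B_{2\eps}(\bar u)$.

\begin{definition}\label{d3}
The mapping $S$ is \emph{stably open} around $(\bar u,\bar y)$ if there are $\eps,\mu>0$ such that $S+G$ is open at $(u,y+G(u))$ whenever $(u,y)\in\gph S\cap\B_\eps(\bar u,\bar y)$ and $\|G\|_\eps\le\mu$.
\end{definition}

The neighborhood in this definition does not depend on $G$, but no rate of openness is prescribed. Our first main result shows that a rate is automatic. Put
\[
\sigma:=\liminf_{(u,y)\to(\bar u,\bar y)}\Reg^2_1(u,y;S).
\]

\begin{theorem}\label{t1}
For any closed-graph mapping $S$, the following are equivalent:
\begin{enumerate}
\item[\bf(a)] $S$ is stably open around $(\bar u,\bar y)$.
\item[\bf(b)] The property in Definition~{\rm\ref{d3}} holds with $G$ restricted to polynomials of degree at most two.
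\item[\bf(c)] There are $\eps,\mu,c>0$ such that
\begin{equation}\label{cov}
\B_{cr^2/2}\big(y+G(u)\big)\subset(S+G)(\B_r(u))
\end{equation}
whenever $(u,y)\in\gph S\cap\B_\eps(\bar u,\bar y)$, $0<r\le\eps$, and $\|G\|_\eps\le\mu$.
\item[\bf(d)] $\sigma>0$.
\end{enumerate}
Moreover, $\sigma$ is the exact radius of these properties. If $\mu+c<\sigma$, then {\rm(c)} holds for all small $\eps$. If $\mu>\sigma$, then the property in {\rm(b)} fails with this $\mu$ for all small $\eps$.
\end{theorem}
\pf Clearly (c)$\Rightarrow$(a)$\Rightarrow$(b). Take any $\kappa'>\kappa>\sigma$ and $\eps>0$. Some $(u,y)\in\gph S\cap\B_\eps(\bar u,\bar y)$ has a barrier $(z,L,\kappa)$ with $\|L\|\le\kappa$. The polynomial $G$ from Lemma~\ref{l1}(d) destroys openness at this point, and $\|G\|_\eps\le(1+3\eps)\kappa'$. This proves (b)$\Rightarrow$(d) and the claim for $\mu>\sigma$.

The remaining part uses penalization, as in the first-order theory \cite{Ioffe}. Let $\mu+c<\sigma$, and take a neighborhood $U$ of $(\bar u,\bar y)$ with $\Reg^2_1(\cdot\,;S)>\mu+c$ on $U\cap\gph S$. Let $\eps\le1$, and suppose that a point $b$ of the left-hand side of \eqref{cov} does not belong to the right-hand side. Choose a minimizer $(u_0,y_0)$ of
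\[
\|y'-b\|+\tfrac c2\|u'-u\|^2\quad\text{over }(u',y')\in\gph(S+G)\text{ with }u'\in\B_r(u).
\]
The minimum is at most $cr^2/2$, and $y_0\ne b$. Hence $\|u_0-u\|<r$. Parts (c) and (b) of Lemma~\ref{l1} give
\[
\Reg^2_1(u_0,y_0;S+G)\le c,\qquad\Reg^2_1(u_0,y_0-G(u_0);S)\le c+\mu.
\]
Since $\|y_0-G(u_0)-y\|\le cr^2+\mu r$, the point $(u_0,y_0-G(u_0))$ lies in $U$ once $\eps$ is small, independently of $G$. This contradiction completes the proof.\qed

\begin{remark}
All norms on quadratic polynomials are equivalent. Thus stability of openness under perturbations that are small in $C^k$, for any $k\ge2$, already implies \eqref{cov}. By Lemma~\ref{l1}(a), we have $\sigma\ge\Reg(\bar u,\bar y;S)$, and the latter number is the radius of metric regularity \cite{DLR}. Example~\ref{e1} shows that $\sigma$ can be positive when this radius is zero.
\end{remark}

The uniformity in \eqref{cov} is what is needed to justify higher-order methods, an application proposed in \cite[Section~9]{JM}.

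\begin{corollary}
Let $S=F+C$ be stably open around $(\bar u,0)$, where $F\in C^2$ and $F''$ is locally Lipschitz. Given $u_j$, let $F_j$ be the second-order Taylor polynomial of $F$ at $u_j$, and let $u_{j+1}$ be a solution to $0\in F_j(u)+C(u)$ nearest to $u_j$. If $(u_0,y_0)\in\gph S$ is close enough to $(\bar u,0)$, then the iterates exist and converge to a solution to $0\in S(u)$ with R-order at least $3/2$.
\end{corollary}
\pf Fix $\mu,c>0$ with $\mu+c<\sigma$, and put $G_j:=F_j-F$. If $\eps$ is small and $u_j\in\B_\eps(\bar u)$, then $\|G_j\|_\eps\le\mu$ and $G_j(u_j)=0$. For $(u_j,y_j)\in\gph S$ near $(\bar u,0)$, \eqref{cov} provides $u_{j+1}$ with $\|u_{j+1}-u_j\|\le(2\|y_j\|/c)^{1/2}$. The vector $y_{j+1}:=-G_j(u_{j+1})\in S(u_{j+1})$ satisfies $\|y_{j+1}\|=O(\|u_{j+1}-u_j\|^3)=O(\|y_j\|^{3/2})$. By induction, the steps have an arbitrarily small sum if $y_0$ is small. The iterates therefore stay in the neighborhood and converge at the stated rate. Their limit is a solution because $\gph S$ is closed.\qed

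\section{Criteria for Finite Determinacy of Openness}\label{s4}

Fix an integer $p\ge2$. Let $\mathcal G_p$ be the set of $G\in C^p(\R^n,\R^m)$ whose derivatives of orders $0,\dots,p$ vanish at $\bar u$.

\begin{definition}
The openness of $S$ around $(\bar u,\bar y)$ is \emph{$p$-determined} if $S+G$ is open around this point for every $G\in\mathcal G_p$. The neighborhood may depend on $G$.
\end{definition}

For $S=F+C$, this means that the Taylor polynomial of $F$ of degree $p$ guarantees openness. The next theorem is our second main result. Its form follows the Kuiper--Kuo theorem on sufficiency of jets and its converse \cite{Kuo,BL}.

\begin{theorem}\label{t2}
For any closed-graph mapping $S$, the following are equivalent:
\begin{enumerate}
\item[\bf(a)] The openness of $S$ around $(\bar u,\bar y)$ is $p$-determined.
\item[\bf(b)] $S+G$ is H\"older regular of order $1/p$ around $(\bar u,\bar y)$ for every $G\in\mathcal G_p$.
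\item[\bf(c)] $S$ is open around $(\bar u,\bar y)$, and there is $c>0$ such that
\begin{equation}\label{gr}
\Reg^2_{\|u-\bar u\|}(u,y;S)\ge c\|u-\bar u\|^{p-2}
\end{equation}
for all $(u,y)\in\gph S$ near $(\bar u,\bar y)$ with $u\ne\bar u$.
\end{enumerate}
For $p=2$, these assertions are also equivalent to the single condition
\begin{enumerate}
\item[\bf(d)] $\displaystyle\liminf_{(u,y)\to(\bar u,\bar y)}\Reg^2_{\|u-\bar u\|}(u,y;S)>0$, where points with $u=\bar u$ are included.
\end{enumerate}
\end{theorem}
\pf Assume that $\bar u=0$. Implication (b)$\Rightarrow$(a) is obvious. Call a point $(u,y)$ of a graph \emph{blocked} if it locally minimizes $\|y'-b\|$ on this graph for some $b\ne y$. A mapping is not open at a blocked point. By Lemma~\ref{l1}(c), its second-order LSV function vanishes there at every scale $t\ge0$.

\smallskip\noindent{\bf Step~1}. We prove (a)$\Rightarrow$(c). Taking $G=0$ gives openness. If \eqref{gr} fails for every $c$, there are graph points $(u_j,y_j)\to(0,\bar y)$ with $t_j:=\|u_j\|>0$ and barriers $(z_j,L_j,\kappa_j)$ at them such that
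\[
\|L_j\|\le t_j\kappa_j,\qquad0<\kappa_j=o(t_j^{p-2}).
\]
We may assume that $t_{j+1}<t_j/3$, so the balls $\B_{t_j/2}(u_j)$ are disjoint. Take $\beta\in C^\infty$ supported in $\B_{1/2}(0)$ and equal to $1$ near $0$, and define
\[
G(u):=\sum_j\beta\Big(\frac{u-u_j}{t_j}\Big)\Big(L_j(u-u_j)+\kappa_j\|u-u_j\|^2z_j\Big).
\]
The $i$th derivative of the $j$th term is $O(\kappa_jt_j^{2-i})=o(t_j^{p-i})$. Hence $G\in\mathcal G_p$. By Lemma~\ref{l1}(d), $S+G$ is not open at any of the points $(u_j,y_j)$, contrary to (a).

\smallskip\noindent{\bf Step~2}. We show that a closed-graph mapping $\widetilde S$ is H\"older regular of order $1/p$ around $(0,\bar y)$ if it satisfies \eqref{gr} and has no blocked points near $(0,\bar y)$.

Take a smooth $\chi:\R^n\to[0,1]$ with $\chi(h)=0$ for $\|h\|\le1/2$ and $\chi(h)=1$ for $\|h\|\ge1$. Let $c_0$ bound $\|\chi'\|$ and $\|\chi''\|$, and fix $\gamma>0$ with $8^pc_0\gamma<c$. Consider a graph point $(u,y)$ near $(0,\bar y)$ and a small $r>0$. Suppose that $\|b-y\|\le\gamma r^p$ and $b\notin\widetilde S(\B_r(u))$. Put $s:=r$ if $\|u\|\le r/4$, and $s:=r/8$ otherwise. In both cases,
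\begin{equation}\label{shell}
s/2\le\|u'-u\|\le s\ \Longrightarrow\ \|u'\|\ge r/8.
\end{equation}
Let $q(u'):=\gamma r^p\chi((u'-u)/s)$, and let $(u_0,y_0)$ minimize $\|y'-b\|+q(u')$ over the points of $\gph\widetilde S$ with $u'\in\B_s(u)$. The minimum is at most $\gamma r^p$, and $y_0\ne b$. Hence $\|u_0-u\|<s$ and $\|y_0-y\|\le2\gamma r^p$.

If $\|u_0-u\|<s/2$, then $(u_0,y_0)$ is blocked, which is excluded. Otherwise \eqref{shell} gives $r\le8\|u_0\|$, and so
\[
\|q'(u_0)\|\le8^pc_0\gamma\|u_0\|^{p-1},\qquad\|q''(u_0)\|\le8^pc_0\gamma\|u_0\|^{p-2}.
\]
By Lemma~\ref{l1}(c), this contradicts \eqref{gr}. Thus $\B_{\gamma r^p}(y)\subset\widetilde S(\B_r(u))$.

\smallskip\noindent{\bf Step~3}. We prove (c)$\Rightarrow$(b). By Step~2, $S$ is H\"older regular of order $1/p$ with some constant $\gamma$. Let $G\in\mathcal G_p$. Since $G'(u)=o(\|u\|^{p-1})$ and $G''(u)=o(\|u\|^{p-2})$, Lemma~\ref{l1}(b) shows that $S+G$ satisfies \eqref{gr} with $c/2$. In particular, it has no blocked points with $u\ne0$ near $(0,\bar y)$.

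Now take $y\in S(0)$ near $\bar y$ and $b\ne y$, and put $z:=(y-b)/\|y-b\|$. For small $r$, there is $u_r\in\B_r(0)$ with $y-\gamma r^pz\in S(u_r)$. The point $y-\gamma r^pz+G(u_r)\in(S+G)(u_r)$ lies at distance $\|y-b\|-\gamma r^p+o(r^p)$ from $b$. Hence $(0,y)$ is not blocked for $S+G$ either, and Step~2 applies to $S+G$.

\smallskip\noindent{\bf Step~4}. Let $p=2$. Condition (d) gives \eqref{gr} and excludes blocked points, so it implies (c) by Step~2. Conversely, assume (c), and let $(z,0,\kappa)$ be a barrier at $(0,y)$ with $y$ near $\bar y$. Insert a graph point $(u_r,y-\gamma r^2z)$ with $\|u_r\|\le r$ into \eqref{bar}. Letting $r\searrow0$ gives $\kappa\ge2\gamma$. Together with \eqref{gr}, this yields (d).\qed

\begin{remark}\label{r2}
By Lemma~\ref{l1}(a), condition \eqref{gr} follows from the first-order growth condition
\begin{equation}\label{gr1}
\Reg(u,y;S)\ge c\|u-\bar u\|^{p-1}\quad\text{for all }(u,y)\in\gph S\text{ near }(\bar u,\bar y).
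\end{equation}
For $p=2$, this is the inequality behind metric 2-regularity in \cite[Section~5]{JM}, imposed on a full neighborhood instead of a directional one. We call it \emph{uniform metric 2-regularity}. The mapping $u\mapsto u^2$ has this property, so openness cannot be dropped from (c).
\end{remark}

\section{Barriers of Structured Mappings}\label{s5}

From now on $S=F+C$, where $F\in C^2(\R^n,\R^m)$ and $D:=\gph C$ is closed. We identify $x=(u,v)\in D$ with $(u,F(u)+v)\in\gph S$, and let $\bar x=(\bar u,\bar v)$ correspond to $(\bar u,\bar y)$. Given $x$, a unit vector $z$, and a matrix $L$, the quantities $h,e,\psi$ in \eqref{bar} become $C^2$ functions of $x'=(u',v')\in\R^{n+m}$. The \emph{associated normal} is
\[
\omega:=-\nabla\psi(x)=-\big((F'(u)+L)^\top z,\,z\big).
\]
For a barrier, $\omega$ is a proximal normal to $D$ at $x$.

Let $M\subset D$ be a $C^2$ submanifold through $x$ with tangent space $T$. For $\xi=(h,k)\in T$, put
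\[
\pi\xi:=h,\qquad\Lambda\xi:=(F'(u)+L)h+k,\qquad m_M:=\max\{\dim M-m+1,0\}.
\]
If $\omega\perp T$, then $\Lambda$ maps $T$ into $z^\perp$, and $x$ is a critical point of $\la z,e\ra$ on $M$. We denote the Hessian at this critical point by $H$. It is a quadratic form on $T$.

\begin{definition}
A vector $\omega\perp T$ is \emph{sharp along $M$} at $x$ if there is $\delta>0$ with the following property. To each $x'\in D$ near $x$ one can assign $\hat x\in M$, with $\hat x\to x$ as $x'\to x$, such that $\la\omega,x'-\hat x\ra\le-\delta\|x'-\hat x\|$.
\end{definition}

\begin{lemma}\label{l2}
In the above setting, consider the following condition:
\begin{equation}\label{V}
H(\xi)+\kappa\|\pi\xi\|^2\ge0\ \text{ on some subspace }V\subset\ker\Lambda\text{ of dimension }m_M.
\end{equation}
\begin{enumerate}
\item[\bf(a)] If $(z,L,\kappa)$ is a barrier at $x$, then $\omega\perp T$ and \eqref{V} holds.
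\item[\bf(b)] If $\omega$ is sharp along $M$ and \eqref{V} holds, then there are matrices $L'$ arbitrarily close to $L$ such that $(z,L',\kappa')$ is a barrier at $x$ for every $\kappa'>\kappa$.
\end{enumerate}
\end{lemma}
\pf The Hessian of $\psi|_M$ at $x$ is $H(\xi)+\kappa\|\pi\xi\|^2+\rho\|\Lambda\xi\|^2$. Since $\rank\Lambda\le m-1$, assertion (a) follows from the necessary conditions for a local minimum.

To prove (b), let $T_0:=T\cap\ker\pi$. The mapping $\Lambda$ is injective on $T_0$, so we can write $T=V\oplus T_0\oplus T_1$. Then $\dim(T_0\oplus T_1)\le m-1$, and $\pi$ is injective on $V\oplus T_1$. Hence there is a linear mapping $E:\R^n\to z^\perp$ that vanishes on $\pi V$ and makes $\Lambda+E\pi$ injective on $T_0\oplus T_1$. Minors are polynomials, so $\Lambda+sE\pi$ is injective there for all but finitely many $s\in\R$. Take such a small $s$ and put $L':=L+sE$.

Replacing $L$ by $L'$ does not change $\la z,e\ra$, $\omega$, or $H$, and the kernel of the new mapping $\Lambda'$ is exactly $V$. The form $H+\kappa'\|\pi\cdot\|^2$ is positive definite on $V$. Adding $\rho\|\Lambda'\cdot\|^2$ with large $\rho$ makes it positive definite on $T$. Thus the new function $\psi$ is nonnegative on $M$ near $x$. Finally, $\nabla\psi(x)=-\omega$ and sharpness give
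\[
\psi(x')\ge\psi(\hat x)+(\delta-o(1))\|x'-\hat x\|\ge0\quad\text{for }x'\in D\text{ near }x,
\]
as required.\qed

\medskip
The next lemma reduces the study of barriers to the sharp case. Its proof adapts the generic tilting idea of Drusvyatskiy, Ioffe, and Lewis \cite{DIL}. For the basic facts of semialgebraic geometry, see \cite{BCR}.

\begin{lemma}\label{l3}
Let $D$ be partitioned into finitely many smooth semialgebraic submanifolds, called strata. Then every barrier at $x\in D$ is a limit of barriers at points $x_j\to x$ whose associated normals are sharp along the strata containing $x_j$.
\end{lemma}
\pf {\bf Step~1}. For a stratum $M$ and $i\in\mathbb N$, let $P_{M,i}$ be the set of pairs $(x,\omega)$ with $x\in M$ and $\la\omega,x'-x\ra\le i\|x'-x\|^2$ for all $x'\in D$. This is a semialgebraic subset of the normal bundle of $M$, which is a manifold of dimension $n+m$. The points of $P_{M,i}$ that are not interior relative to this bundle form a semialgebraic set of smaller dimension. Let $\mathcal E$ be the countable union of these sets over all $M$ and $i$.

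We claim that a proximal normal $\omega$ at $x\in M$ is sharp if $(x,\omega)\notin\mathcal E$. Indeed, this pair is interior to some $P_{M,i}$. For $x'\in D\setminus M$ near $x$, let $\hat x$ be the nearest point of $M$, and put $g:=x'-\hat x$. Let $\hat\omega$ be the projection of $\omega$ onto the normal space of $M$ at $\hat x$. For a small fixed $\delta>0$, the pair $(\hat x,\hat\omega+2\delta g/\|g\|)$ belongs to $P_{M,i}$. Hence $\la\omega,g\ra+2\delta\|g\|\le i\|g\|^2$, which proves the claim.

\smallskip\noindent{\bf Step~2}. Let $(z,L,\kappa)$ be a barrier at $x$. The mapping $\Theta:x'\mapsto(h,e)$ is a $C^2$ diffeomorphism. After an arbitrarily small increase of $\kappa$ and $\rho$, the point $x$ is therefore a strict local minimizer of $\psi$ on $D$. For small $a=(a_1,a_2)\in\R^{n+m}$, the function $\psi_a:=\psi-\la a,\Theta\ra$ has a local minimizer $x_a$ on $D$, with $x_a\to x$ as $a\to0$. The vector $\omega_a:=-\nabla\psi_a(x_a)$ is a proximal normal, and
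\[
a=\Theta'(x_a)^{-\top}\big(\nabla\psi(x_a)+\omega_a\big).
\]
The right-hand side is a fixed $C^1$ function of $(x_a,\omega_a)$, and such a function maps $\mathcal E$ to a null set in $\R^{n+m}$. By Step~1, we can let $a\to0$ along a sequence for which $\omega_a$ is sharp.

Write $\Theta(x_a)=(h_a,e_a)$, $\zeta:=z+\rho e_a-a_2$, and $\eta:=\kappa h_a-a_1$. Then $\zeta\to z$ and $\eta\to0$. With $\Delta h:=h-h_a$ and $\Delta e:=e-e_a$, the minimality of $x_a$ reads
\[
\la\zeta,\Delta e\ra+\la\eta,\Delta h\ra+\tfrac\kappa2\|\Delta h\|^2+\tfrac\rho2\|\Delta e\|^2\ge0.
\]
Put $E:=\zeta\eta^\top/\|\zeta\|^2$ and $\tilde e:=\Delta e+E\Delta h$. The first two terms sum to $\la\zeta,\tilde e\ra$, and $\|\Delta e\|^2\le2\|\tilde e\|^2+2\|E\|^2\|\Delta h\|^2$. Thus
\[
\big(\zeta/\|\zeta\|,\ L+E,\ (\kappa+2\rho\|E\|^2)/\|\zeta\|\big)
\]
is a barrier at $x_a$ with associated normal $\omega_a/\|\zeta\|$. It converges to $(z,L,\kappa)$.\qed

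\section{Applications to Constraint Systems}\label{s6}

We first consider \emph{polyhedral} $C$, meaning that $D$ is a finite union of convex polyhedra. This covers equality, inequality, complementarity, and disjunctive constraints. Since our questions are local, we may assume that $D-\bar x$ is a finite union of convex polyhedral cones.

The sign patterns of the linear forms describing these cones partition $D-\bar x$ into relatively open convex cones $\tau$, called \emph{cells}. Let $T_\tau$ be the span of $\tau$. For $x\in\bar x+\tau$, the set $D-x$ agrees near the origin with a closed cone $K_\tau$. This cone depends only on $\tau$ and satisfies $K_\tau+T_\tau=K_\tau$. Its polar $N_\tau$ is a convex polyhedral cone in $T_\tau^\perp$. Call $\tau$ \emph{exposed} if $N_\tau$ spans $T_\tau^\perp$.

A vector $\omega\perp T_\tau$ is sharp along $\bar x+\tau$ exactly when $\la\omega,g\ra\le-\delta\|g\|$ on $K_\tau\cap T_\tau^\perp$ for some $\delta>0$. Equivalently, $\tau$ is exposed and $\omega$ lies in the relative interior of $N_\tau$.

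Put $A:=F'(\bar u)$, $B_w:=F''(\bar u)[w,\cdot]$, and $Q_z(h):=\la z,F''(\bar u)[h,h]\ra$. Define
\begin{align*}
R_\tau&:=\{Ah+k\mid(h,k)\in T_\tau\},&W_\tau&:=\{h\mid(h,-Ah)\in T_\tau\},\\
d_\tau(w)&:=m-\dim(R_\tau+B_wW_\tau),&W_\tau(w)&:=\{h\in W_\tau\mid B_wh\in R_\tau\}.
\end{align*}
Let $Z_\tau(w)$ be the set of $z\ne0$ such that, for some $\nu\in\R^m$,
\begin{equation}\label{mult}
-(A^\top z,z)\in N_\tau,\qquad-(B_w^\top z+A^\top\nu,\nu)\in N_\tau.
\end{equation}
We write $\ind$ for the number of negative eigenvalues of a quadratic form. Our criteria use the \emph{index condition}
\begin{equation}\label{I}
\ind\big(Q_z|_{W_\tau(w)}\big)\ge d_\tau(w)\quad\text{for all }z\in Z_\tau(w).
\end{equation}

\begin{theorem}\label{t3}
Let $F\in C^2$, and let $C$ be polyhedral. Then we have:
\begin{enumerate}
\item[\bf(a)] $F+C$ is stably open around $(\bar u,\bar y)$ if and only if \eqref{I} holds with $w=0$ for every exposed cell.
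\item[\bf(b)] The openness of $F+C$ around $(\bar u,\bar y)$ is $2$-determined if and only if both of the following hold:
\begin{enumerate}
\item[\bf(i)] Condition \eqref{I} holds for every exposed cell $\tau$ and every nonzero $w\in\pi(\cl\tau)$.
\item[\bf(ii)] For every cell $\tau$ with $0\in\pi(\tau)$ and every $z\in Z_\tau(0)$, there is $h$ with $(h,-Ah)\in K_\tau$ and $Q_z(h)<0$.
\end{enumerate}
\end{enumerate}
In particular, {\rm(i)} and {\rm(ii)} hold exactly when $\widetilde F+C$ is H\"older regular of order $1/2$ around $(\bar u,\bar y)$ for every $\widetilde F\in C^2$ with the same second-order Taylor polynomial at $\bar u$ as $F$.
\end{theorem}
\pf Two applications of the rank--nullity formula give $\dim W_\tau(w)=\dim\tau-m+d_\tau(w)$. The largest dimension of a subspace on which a form is nonnegative equals the dimension of the space minus the index. Hence \eqref{I} fails if and only if
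\begin{equation}\label{fail}
Q_z\ge0\text{ on }V\ \text{ for some }z\in Z_\tau(w)\text{ and some subspace }V\subset W_\tau(w)\text{ of dimension }m_\tau.
\end{equation}

\noindent{\bf Step~1}. Suppose that $\sigma=0$. Then there are barriers $(z_j,L_j,\kappa_j)$ at points $x_j=(u_j,v_j)\to\bar x$ with $L_j\to0$ and $\kappa_j\to0$. By Lemma~\ref{l3}, we may assume that all $x_j-\bar x$ lie in one exposed cell $\tau$. With $A_j:=F'(u_j)+L_j$, we have $-(A_j^\top z_j,z_j)\in N_\tau$. Since the cell is flat, Lemma~\ref{l2}(a) gives subspaces $V_j\subset T_\tau$ of dimension $m_\tau$ on which
\[
A_jh+k=0,\qquad\la z_j,F''(u_j)[h,h]\ra+\kappa_j\|h\|^2\ge0.
\]
Along a subsequence, $z_j\to z$ and $V_j\to\widetilde V$. On $\widetilde V$ we have $k=-Ah$. Thus $z$ and $V:=\pi\widetilde V$ satisfy \eqref{fail} with $w=0$.

If \eqref{gr} with $p=2$ fails for every $c$, we can arrange in addition that
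\[
t_j:=\|u_j-\bar u\|>0,\qquad L_j=o(t_j),\qquad(u_j-\bar u)/t_j\to w.
\]
The polyhedral cone $\pi(\cl\tau)$ is closed, so it contains $w$. Moreover, $(A_j-A)/t_j\to B_w$. For $(h,k)\in V_j$ we have $(A_j-A)h=-(Ah+k)\in R_\tau$, and hence $V\subset W_\tau(w)$. The polyhedral cone
\[
\{a\in\R^n\mid-(a+A^\top\nu,\nu)\in N_\tau\text{ for some }\nu\}
\]
contains $(A_j-A)^\top z_j/t_j$, as the choice $\nu=z_j/t_j$ shows. Being closed, it contains $B_w^\top z$. Thus \eqref{fail} holds for this unit vector $w$.

\smallskip\noindent{\bf Step~2}. Conversely, let \eqref{fail} hold for an exposed cell $\tau$ and some $w\in\pi(\cl\tau)$, possibly $w=0$. Write $B:=B_w$. For $t\searrow0$, choose $x_t=(u_t,v_t)\in\bar x+\tau$ with $x_t\to\bar x$ and $u_t=\bar u+tw+o(t)$. Then $F'(u_t)=A+tB+o(t)$.

Let $\omega_0,\omega_1$ be the two vectors in \eqref{mult}, and let $\omega_2$ lie in the relative interior of $N_\tau$. The vector
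\[
-(a_t,z_t):=\omega_0+t\omega_1+t^2\omega_2
\]
is sharp. We have $z_t\to z$ and $\alpha_t:=a_t-(A+tB)^\top z_t=O(t^2)$.

Since $BV\subset R_\tau$, there is a linear mapping $(J_1,J_2):V\to T_\tau$ with $AJ_1h+J_2h=-Bh$. For $h\in V$, the vector $(h_t,k_t):=(h+tJ_1h,-Ah+tJ_2h)$ belongs to $T_\tau$ and satisfies
\[
(A+tB)h_t+k_t=t^2BJ_1h.
\]
Let $P_t$ be the orthogonal projection onto $V_t:=\{h_t\mid h\in V\}$. Define a matrix $X_t=O(t^2)$ by $X_th_t:=-t^2BJ_1h$ and $X_t:=0$ on $V_t^\perp$. The orthogonality $(a_t,z_t)\perp(h_t,k_t)$ says that $X_t^\top z_t=P_t\alpha_t$. Consequently, the matrix
\[
A_t:=A+tB+X_t+z_t\alpha_t^\top(I-P_t)/\|z_t\|^2
\]
satisfies $A_t^\top z_t=a_t$ and $A_th_t+k_t=0$, while $L_t:=A_t-F'(u_t)=o(t)$.

By \eqref{fail} and continuity, $\la z_t,F''(u_t)[h_t,h_t]\ra\ge-o(1)\|h_t\|^2$ uniformly for $h\in V$. Apply Lemma~\ref{l2}(b) to $z_t/\|z_t\|$, $L_t$, and the subspace $\{(h_t,k_t)\mid h\in V\}$. We obtain barriers at $x_t$ with $\|L\|=o(t)$ and $\kappa=o(1)$. Thus $\sigma=0$, and if $w\ne0$, then \eqref{gr} with $p=2$ fails for every $c$. Steps~1 and~2 prove (a) by Theorem~\ref{t1}. They also show that (i) is equivalent to \eqref{gr} with $p=2$.

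\smallskip\noindent{\bf Step~3}. By Theorem~\ref{t2}(d), it remains to show that (ii) is equivalent to a positive lower bound for $\Reg^2_0$ at the points $(\bar u,v)\in D$ near $\bar x$. These points lie in the sets $\bar x+\tau$ with $0\in\pi(\tau)$, and each of these sets contains such points arbitrarily close to $\bar x$. At such a point, for $L=0$ and small $\xi=(h,k)\in K_\tau$,
\[
\psi=\la z,Ah+k\ra+\tfrac12\big(Q_z(h)+\kappa\|h\|^2+\rho\|Ah+k\|^2\big)+o(\|\xi\|^2).
\]
Hence a barrier $(z,0,\kappa)$ satisfies
\begin{equation}\label{base}
z\in Z_\tau(0),\qquad Q_z(h)+\kappa\|h\|^2\ge0\ \text{ whenever }(h,-Ah)\in K_\tau.
\end{equation}
Conversely, let \eqref{base} hold for a unit vector $z$, and let $\kappa'>\kappa$. The linear term of $\psi$ is nonnegative on $K_\tau$. By compactness, the quadratic term with $\kappa'$ and large $\rho$ is positive on the unit vectors of $K_\tau$. Thus $(z,0,\kappa')$ is a barrier.

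There are finitely many cells, and the unit sphere is compact. The lower bound therefore fails exactly when \eqref{base} holds with $\kappa=0$ for some such $\tau$ and $z$. This is the negation of (ii).\qed

\begin{remark}
The sufficient condition for metric 2-regularity of polyhedral systems in \cite[Section~5]{JM} requires \eqref{mult} to have no nonzero solution, even with the larger cone $N_D(\bar x)$ in place of $N_\tau$. Theorem~\ref{t3} allows such solutions and identifies the negative curvature they must carry. For $C\equiv\{0\}$, there is one cell, and $d_\tau(w)$ is the codimension of $\rge A+B_w\ker A$. Classical 2-regularity in the direction $w$ is the case $d_\tau(w)=0$.
\end{remark}

Next let $C\equiv\Omega$, where $\Omega\subset\R^m$ is \emph{$C^2$-cone reducible} at $\bar v$. This means that $\Omega=\Xi^{-1}(K)$ near $\bar v$, where $K\subset\R^d$ is a pointed closed convex cone, $\Xi\in C^2$, $\Xi(\bar v)=0$, and $\Xi'(\bar v)$ is surjective. The semidefinite and second-order cones have this property at every point \cite{BS}. Put $\Phi(u):=\Xi(\bar y-F(u))$.

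\begin{theorem}\label{t4}
In this setting, $F+\Omega$ is stably open around $(\bar u,\bar y)$ if and only if
\[
\ind\big(\la\lambda,\Phi''(\bar u)\ra|_{\ker\Phi'(\bar u)}\big)\ge d-\rank\Phi'(\bar u)\quad\text{for all }\lambda\in K^\circ\setminus\{0\}\text{ with }\Phi'(\bar u)^\top\lambda=0.
\]
\end{theorem}
\pf The condition fails exactly when, for some such $\lambda$, the form $\la\lambda,\Phi''(\bar u)\ra$ is nonnegative on a subspace $V\subset\ker\Phi'(\bar u)$ of dimension $\max\{n-d+1,0\}$.

For $(u,v)\in D$ near $\bar x$, the manifold $M_v:=\R^n\times\Xi^{-1}(\Xi(v))$ lies locally in $D$, and $m_{M_v}=\max\{n-d+1,0\}$. The associated normal of a barrier at $(u,v)$ has the form $(0,-z)$ with $-z=\Xi'(v)^\top\lambda$ and $\lambda\in K^\circ$; see \cite[Exercise~6.7]{RW}. For a vector of this form, differentiating $\Xi$ twice along curves in $M_v$ gives
\[
H(h,k)=\big\la\lambda,\ \Xi''(v)[k,k]-\Xi'(v)F''(u)[h,h]\big\ra.
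\]
At $\bar x$ and for $k=-Ah$, this equals $\la\lambda,\Phi''(\bar u)[h,h]\ra$.

If $\sigma=0$, apply Lemma~\ref{l2}(a) to barriers with $L_j\to0$ and $\kappa_j\to0$ at points tending to $\bar x$. The multipliers $\lambda_j$ are bounded and bounded away from zero, since $\|z_j\|=1$ and $\Xi'(\bar v)$ is surjective. Passing to limits of these multipliers and of the subspaces in \eqref{V} produces $\lambda$ and $V$ as above.

Conversely, take such $\lambda$ and $V$ with $\|\Xi'(\bar v)^\top\lambda\|=1$. Since $K$ is pointed, there are $\lambda_j\to\lambda$ in the interior of $K^\circ$ for which $z_j:=-\Xi'(\bar v)^\top\lambda_j$ is a unit vector. The matrices $L_j:=-z_jz_j^\top A$ tend to zero and vanish on $V$. The associated normal at $\bar x$ is $(0,-z_j)$.

This normal is sharp along $M_{\bar v}$. Indeed, for $v\in\Omega$ near $\bar v$, the Lyusternik theorem gives $\hat v$ with $\Xi(\hat v)=0$ and $\|v-\hat v\|=O(\|\Xi(v)\|)$. For some $\delta_j>0$, we then have
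\[
\la-z_j,v-\hat v\ra=\la\lambda_j,\Xi(v)\ra+o(\|v-\hat v\|)\le-\delta_j\|\Xi(v)\|+o(\|v-\hat v\|).
\]
Condition \eqref{V} holds on $\{(h,-Ah)\mid h\in V\}$ with some $\kappa_j\to0$. Lemma~\ref{l2}(b) gives $\sigma=0$, and Theorem~\ref{t1} completes the proof.\qed

\medskip
For smooth equations, the inequality ``index at least corank'' is the classical sufficient condition for openness in \cite[Chapter~20]{AS}. Related conditions and estimates are found in \cite{AL,Ar,AK}, and we claim no novelty for its sufficiency in that case. Theorems~\ref{t3}(a) and~\ref{t4} identify the property that this inequality characterizes.

\begin{example}\label{e1}
Let $C\equiv\{0\}$, $A=0$, and $n\ge m$. Lemma~\ref{l2} with $M=D$ and the Courant--Fischer formula give
\[
\sigma=\min_{\|z\|=1}\max\{\lambda_m(Q_z),0\},
\]
where $\lambda_m$ is the $m$th largest eigenvalue. For $F(u)=(u_1^2-u_2^2)/2$ we get $\sigma=1$, so the exponent and the constant in Theorem~\ref{t1} are sharp. For $F(u)=(u_1u_2+u_3u_4,\,u_5u_6+u_7u_8)$ we get $\sigma=1/\sqrt2$ at the origin. This mapping has zero derivative there and is not 2-regular in any coordinate direction.
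\end{example}

\begin{example}
Let $C\equiv\{0\}$ and $\bar u=0$. For $F(u)=(u_1u_2,u_3u_4)$, 2-regularity fails in the nonzero directions with $w_1=w_2=0$ or $w_3=w_4=0$. In these directions, both sides of \eqref{I} equal one. Condition (ii) also holds, so openness is 2-determined. It is not stable, since $\sigma=0$ by Example~\ref{e1}.

The mapping $F(u)=(u_1^2-u_2^2,\,2u_1u_2,\,u_3)$ is H\"older regular of order $1/2$, being the product of the complex square and the identity. For $w=(0,0,1)$, the index is one and $d_\tau(w)=2$. Hence its openness is not 2-determined.
\end{example}

\section{Applications to Variational Systems}\label{s7}

In this section, $D=\gph C$ is semialgebraic with $\dim D\le m$, while $F$ is an arbitrary $C^2$ mapping. By \cite{DL}, the graph of the normal cone mapping to a nonempty closed semialgebraic subset of $\R^n$ has dimension $n$. Our assumption therefore covers $F+N_\Omega$ for all such sets $\Omega$. In particular, it covers the KKT systems of nonlinear, second-order cone, and semidefinite programs with $C^3$ data.

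It also covers the systems $0\in f(x)+\mathcal M(x)N_\Omega(g(x))$ of \cite[Section~8]{JM} with such $\Omega$, with $C^2$ data, and with $f:\R^k\to\R^k$. These are written in the lifted form
\[
0\in\big(f(x)+\mathcal M(x)\lambda,\ g(x)-\zeta,\ -\lambda\big)+\{0\}\times\{0\}\times N_\Omega(\zeta).
\]

\begin{theorem}\label{t5}
Let $S=F+C$, where $F\in C^2$ and $\gph C$ is closed, semialgebraic, and of dimension at most $m$. Then we have:
\begin{enumerate}
\item[\bf(a)] $\sigma=\Reg(\bar u,\bar y;S)$. Thus $S$ is stably open around $(\bar u,\bar y)$ if and only if it is metrically regular around this point.
\item[\bf(b)] For $p\ge2$, the openness of $S$ around $(\bar u,\bar y)$ is $p$-determined if and only if $S$ is open around this point and \eqref{gr1} holds for some $c>0$. In particular, $2$-determinacy is equivalent to openness together with uniform metric $2$-regularity.
\end{enumerate}
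\end{theorem}
\pf Stratify $D$ so that the frontier of each stratum is a union of strata of smaller dimension \cite[Chapter~9]{BCR}. Strata of dimension $m$ are then relatively open in $D$. Let $(u,y)\in\gph S$ and $\theta>\Reg(u,y;S)$. We claim that arbitrarily close to $(u,y)$ there are barriers with $\|L\|<\theta$ and with $\kappa$ arbitrarily small.

By the definition of $\Reg$, there are proximal normals $(a,-z)$ at points arbitrarily close to $(u,y)$ with $\|z\|=1$ and $\|a\|<\theta$. Lemmas~\ref{l1}(a) and~\ref{l3} give a nearby barrier $(z,L,\kappa)$ with $\|L\|<\theta$ whose associated normal $\omega$ is sharp along a stratum $M$. Its constant $\kappa$ may be large.

If $\dim M<m$, then $m_M=0$, and \eqref{V} holds with $\kappa=0$. If $\dim M=m$, then $m_M=1$, and we take a line $V\subset\ker\Lambda$. In this case $D=M$ locally, so $-\omega$ is sharp as well. Replacing $z$ by $-z$ changes the signs of $\omega$ and $H$ and leaves $\Lambda$ unchanged. For one of the two signs we have $H\ge0$ on the line $V$, and again \eqref{V} holds with $\kappa=0$. In both cases, Lemma~\ref{l2}(b) proves the claim.

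Applying the claim at $(\bar u,\bar y)$ gives $\sigma\le\Reg(\bar u,\bar y;S)$. The opposite inequality follows from Lemma~\ref{l1}(a) and the lower semicontinuity of $\Reg$. This proves (a).

If \eqref{gr} holds, apply the claim at a graph point near $(\bar u,\bar y)$ with $u\ne\bar u$. In the limit, we obtain $\theta/\|u-\bar u\|\ge c\|u-\bar u\|^{p-2}$ for every $\theta>\Reg(u,y;S)$. This is \eqref{gr1}. The converse implication was noted in Remark~\ref{r2}, so (b) follows from Theorem~\ref{t2}.\qed

\begin{remark}
If $\Omega$ is a convex polyhedron, metric regularity of $F+N_\Omega$ is equivalent to the existence of a single-valued Lipschitz localization of its inverse \cite{DR}. By Theorem~\ref{t5}(a), stable openness alone therefore forces local uniqueness and Lipschitz dependence of solutions. Part (b) does go beyond metric regularity. For example, $S(u)=u^2+N_{\R_+}(u)$ is open around $(0,0)$, and $\Reg(u,u^2;S)=2u$ for $u>0$. Its openness is 2-determined, although it is not metrically regular around the origin.
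\end{remark}

\section{Conclusions and Future Research}\label{s8}

The second-order LSV function provides exact higher-order counterparts of the coderivative criterion, the radius theorem, and the Lyusternik--Graves theorem for all closed-graph mappings in finite dimensions. It also determines the role of metric 2-regularity. For semialgebraic variational systems, its uniform version is necessary for second-order data to guarantee openness. For polyhedral systems in general, the exact requirement is an index condition in each degenerate direction, together with a curvature condition at the reference point.

Several questions are not settled here. We have a pointbased test for determinacy only when $p=2$ and $C$ is polyhedral. We do not know whether Theorem~\ref{t5} holds for every maximal monotone $C$. Finally, our necessity results use arbitrary perturbations of $F$. For KKT systems, it would be useful to have the corresponding criteria when only the objective and the constraints are perturbed.

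\end{document}
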